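# A short convergence proof for the penalty variable sample size method with bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** Krklec Jerinkić and Rožnjik proposed a quadratic penalty method with adaptive sample size for problems whose equality constraints are expectations. Their main theorem assumes continuously differentiable data, an i.i.d. sample with integrable domination, an error measure bounded away from zero for each sample size, and bounded iterates. It states that, almost surely, some accumulation point is stationary for the measure of infeasibility, and is a Karush-Kuhn-Tucker point if the constraint gradients there are linearly independent. We give a short proof for the same algorithm under the same assumptions. We show that the sample size has a limit, finite or infinite, and then examine the line search at a single accumulation point. This replaces the separate descent arguments for the sample size and the penalty parameter in the original proof. Apart from elementary analysis, only the uniform law of large numbers is used.

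**Keywords** stochastic optimization · equality constraints · variable sample size · quadratic penalty method · Armijo rule · almost sure convergence

## 1 Introduction

The problem under study is

$$\min_x f(x)\quad\text{subject to}\quad h(x):=E[H(x,\xi)]=0, \tag{1}$$

where $x\in\mathbb R^n$, $\xi$ is a random vector and $H$ takes values in $\mathbb R^m$.

**Assumption 1** *The objective $f$ is of class $C^1$ and has a finite infimum. For each $\xi$, the map $H(\cdot,\xi)$ is of class $C^1$.*

We write $\nabla h$ for the $m\times n$ Jacobian and $\theta=\|h\|^2$ for the measure of infeasibility, with the Euclidean norm. A point $x$ is a Karush-Kuhn-Tucker (KKT) point if $h(x)=0$ and $\nabla f(x)+\nabla h(x)^T\lambda=0$ for some $\lambda\in\mathbb R^m$. The linear independence constraint qualification (LICQ) holds at $x$ if $\nabla h(x)$ has rank $m$.

Variable sample size methods replace an expectation by an average over a sample whose size changes during the run. Schemes in which the size may both rise and fall were developed by Bastin, Cirillo and Toint [1] for trust regions and by Krejić and Krklec [3] for line search. They were extended to unbounded samples in [4] and to equality constraints with a finite sample in [6]. Krklec Jerinkić and Rožnjik [7] treated problem (1) itself. Under Assumptions 1–4 of the present paper and boundedness of the iterates, they proved that almost surely some accumulation point is stationary for $\theta$, and is a KKT point if LICQ holds there [7, Theorem 3].

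Our purpose is to simplify the proof of that theorem. We know of no proof other than the original one. Related later penalty methods work in different settings. The method of [5] has a finite-sum objective, deterministic constraints, Lipschitz gradients and a sample size that never decreases. Curtis, Guo and Robinson [2] allow expectation constraints and obtain complexity bounds, using prescribed parameter sequences, mean-square Lipschitz continuity and a constraint regularity condition.

The proof in [7] first shows that the sample size diverges and then treats the penalty parameter, with a descent argument for each. We begin with the weaker statement that the sample size has a limit in $\mathbb N\cup\{\infty\}$. Whichever the limit is, the sampled constraints converge together with their Jacobians. One descent argument then produces infinitely many nearly stationary iterations. These iterations force the limit to be infinite, and they also supply the required accumulation point.

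Several ingredients are borrowed. The contradiction that ends Lemma 1 is the one used in [7, Theorem 1]. Lemma 2 applies the classical principle that strict descent survives small perturbations, familiar from Zangwill [11] and from Polak's consistent approximations [9]. Examining a lowest accumulation point is a standard Lyapunov device. The final computation of the multiplier is the usual one for quadratic penalties [8, Theorem 17.2], also used in [7]. Our contribution is the arrangement of these ingredients, which makes most of the intermediate analysis unnecessary.

We keep the notation of [7]. For a sample $\xi_1,\xi_2,\dots$ and $N\in\mathbb N$, let

$$h_N(x)=\frac1N\sum_{i=1}^N H(x,\xi_i),\qquad \theta_N=\|h_N\|^2,\qquad \phi_N(x;\mu)=f(x)+\mu\,\theta_N(x). \tag{2}$$

Iteration $k$ works with a point $x_k$, a sample size $N_k$, a penalty parameter $\mu_k$ and the gradient

$$g_k=\nabla f(x_k)+\mu_k\nabla\theta_{N_k}(x_k)=\nabla f(x_k)+2\mu_k\nabla h_{N_k}(x_k)^Th_{N_k}(x_k). \tag{3}$$

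For fixed constants $\lambda_{min},\lambda_{max}>0$, the search direction may be any vector $d_k$ with

$$g_k^Td_k\le-\lambda_{min}\|g_k\|^2,\qquad \|d_k\|\le\lambda_{max}\|g_k\|. \tag{4}$$

A step size $\alpha$ is acceptable if it satisfies the Armijo condition

$$\phi_{N_k}(x_k+\alpha d_k;\mu_k)\le\phi_{N_k}(x_k;\mu_k)+\eta\,\alpha\,g_k^Td_k. \tag{5}$$

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 compares it with the original.

## 2 The Algorithm

The method in this section is that of [7], with the same step numbers.

**Algorithm 1**

- **Step 0** Choose $x_0\in\mathbb R^n$, $N_0\in\mathbb N$, $\mu_0>0$, $\rho>1$ and $\beta,\eta\in(0,1)$.
- **Step 1** Put $k=0$ and $N_0^{min}=N_0$.
- **Step 2** If
$$g_k=0\quad\text{and}\quad h_{N_k}(x_k)=0, \tag{6}$$
keep the point and the penalty parameter, put $N_{k+1}=N_k+1$ and $N_{k+1}^{min}=\max\{N_{k+1},N_k^{min}+1\}$, and skip to Step 7.
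- **Step 3** Choose $d_k$ according to (4).
- **Step 4** Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ satisfying (5). Put $x_{k+1}=x_k+\alpha_kd_k$ and $dm_k=-\alpha_kg_k^Td_k$.
- **Step 5** Obtain $N_{k+1}$ and $N_{k+1}^{min}$ from Algorithm 2.
- **Step 6** Put $\mu_{k+1}=\rho\mu_k$ if
$$dm_k\le\alpha_k/\mu_k^2,\qquad\text{that is,}\qquad -g_k^Td_k\le1/\mu_k^2, \tag{7}$$
and $\mu_{k+1}=\mu_k$ otherwise.
- **Step 7** Increase $k$ by one and return to Step 2.

The sample size update involves a measure $e(x;N)$ of the sampling error and a weight $\gamma(N)$.

**Assumption 2** *For each $N\in\mathbb N$ there is $e_N>0$ such that $e(x;N)\ge e_N$ for all $x\in\mathbb R^n$.*

**Assumption 3** *The weights $\gamma(N)$ lie in $(0,1)$ and increase to $1$.*

**Algorithm 2**

- **Step 1** Let $N_{k+1}$ be the final value of $N$ in the applicable case.
  1. If $dm_k=e(x_k;N_k)$, take $N=N_k$.
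  2. If $dm_k>e(x_k;N_k)$, start from $N=N_k$. Lower $N$ by one as long as $dm_k>\frac{N_k}{N}e(x_k;N)$ and $N>N_k^{min}$.
  3. If $dm_k<e(x_k;N_k)$, start from $N=N_k+1$. Raise $N$ by one as long as $dm_k<\frac{N_k}{N}e(x_k;N)$ and $\|h_N(x_k)\|<\frac{N_k}{N(N-N_k)}e(x_k;N)$.
- **Step 2** Suppose that $N_{k+1}\ne N_k$, that the index
$$l(k)=\max\{1\le i\le k-1:\ N_{i-1}\ne N_i=N_{k+1}\}$$
exists, and that
$$\frac{\theta_{N_{k+1}}(x_{l(k)})-\theta_{N_{k+1}}(x_{k+1})}{k+1-l(k)}<\gamma(N_{k+1})\,e(x_{k+1};N_{k+1}). \tag{8}$$
Then put $N_{k+1}^{min}=\max\{N_{k+1},N_k^{min}+1\}$. In all other cases put $N_{k+1}^{min}=N_k^{min}$.

As in [7], the analysis concerns runs that generate an infinite sequence of iterates, and "run" always has this meaning. Three properties can be read directly from the algorithms.

- **(a)** If (6) holds, or if $dm_k<e(x_k;N_k)$, then $N_{k+1}>N_k$.
- **(b)** If $N_{k+1}<N_k$, then iteration $k$ calls Algorithm 2 and $N_k^{min}\le N_{k+1}$.
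- **(c)** The integers $N_k^{min}$ never decrease, and they increase whenever (8) is tested and holds.

## 3 Convergence analysis

We first show that the sample size cannot oscillate forever. This holds on every sample path.

**Lemma 1** *Under Assumptions 1–3, in every run the sequence $\{N_k\}$ has a limit $\bar N\in\mathbb N\cup\{\infty\}$.*

*Proof* Suppose not. Then $N=\liminf_k N_k$ is finite, $N_k\ge N$ for all large $k$, and the set

$$S=\{s\ge1:\ N_{s-1}>N_s=N\}$$

is infinite. By (b), $N_{s-1}^{min}\le N$ for every $s\in S$. By (c), the test (8) therefore succeeds only finitely often.

Let $s<s'$ be consecutive, sufficiently large elements of $S$. Iteration $k=s'-1$ tests (8) with $l(k)=s$, and the test fails. Hence

$$\theta_N(x_s)-\theta_N(x_{s'})\ge(s'-s)\,\gamma(N)\,e(x_{s'};N)\ge\gamma(N)\,e_N>0.$$

Thus $\theta_N(x_s)\to-\infty$ along $S$, although $\theta_N\ge0$. □

Probability enters only through the next assumption.

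**Assumption 4** *The vectors $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. For $x$ in any compact set, $\|H(x,\xi)\|$ and $\|\nabla H(x,\xi)\|$ are bounded by an integrable function of $\xi$.*

We use the uniform law of large numbers in the following form [10, Theorem 7.48].

> Let $X\subset\mathbb R^n$ be compact. Let $G(x,\xi)$ be measurable in $\xi$, continuous in $x\in X$ for almost every $\xi$, and bounded in absolute value on $X$ by an integrable function of $\xi$. If $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, then almost surely $\frac1N\sum_{i=1}^NG(\cdot,\xi_i)\to E[G(\cdot,\xi)]$ uniformly on $X$.

Apply this to the entries of $H$ and $\nabla H$ on the balls of integer radius about the origin. For almost every sample path, $h_N$ and $\nabla h_N$ converge uniformly on compact sets, the former to $h$. Call such a path *regular*. By the elementary theorem on differentiating uniform limits, $h$ is $C^1$ and the limit of $\nabla h_N$ is $\nabla h$.

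Put $h_\infty=h$ and define $\theta_\infty=\theta$ and $\phi_\infty$ as in (2). On a regular path,

$$y_k\to y,\quad M_k\to M\in\mathbb N\cup\{\infty\}\quad\Longrightarrow\quad h_{M_k}(y_k)\to h_M(y),\quad\nabla h_{M_k}(y_k)\to\nabla h_M(y). \tag{9}$$

For $M=\infty$ this follows from the uniform convergence, and for finite $M$ it is just continuity. The property passes to $\theta_N$, to $\phi_N(\cdot;\mu)$ with $\mu$ fixed, and to their gradients.

The nearly stationary iterations mentioned in the introduction form the set

$$K=\{k:\ \text{(6) or (7) holds at iteration }k\}.$$

**Lemma 2** *Under Assumptions 1–4, on a regular path, $K$ is infinite in every run with bounded iterates.*

*Proof* Suppose that $K$ is finite. Then, for all large $k$, the line search is performed, $\mu_k$ equals a constant $\mu$, and $g_k^Td_k<-1/\mu^2$. Let $F=\phi_{\bar N}(\cdot;\mu)$, with $\bar N$ from Lemma 1. The accumulation points of $\{x_k\}$ form a nonempty compact set. Let $\bar x$ minimize $F$ over this set.

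Take a subsequence with $x_k\to\bar x$. Along it $g_k\to\nabla F(\bar x)$ by (9), so $d_k$ is bounded by (4). After refining the subsequence, $d_k\to d$ and $\alpha_k\to\alpha$, and

$$\delta:=\nabla F(\bar x)^Td\le-1/\mu^2<0.$$

Since $\eta<1$, the definition of the derivative gives an integer $j\ge0$ with

$$F(\bar x+\beta^jd)<F(\bar x)+\eta\beta^j\delta.$$

This inequality is strict, so by (9) the step $\beta^j$ satisfies (5) for all large $k$ in the subsequence. For those $k$ we have $\alpha_k\ge\beta^j$, and so $\alpha>0$. Passing to the limit in (5) with the steps $\alpha_k$ gives

$$F(\bar x+\alpha d)\le F(\bar x)+\eta\alpha\delta<F(\bar x).$$

But $\bar x+\alpha d$ is the limit of $x_{k+1}$ along the subsequence, so it is also an accumulation point. This contradicts the choice of $\bar x$. □

We can now prove [7, Theorem 3], in a form that also identifies the relevant subsequence.

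**Theorem 1** *Let Assumptions 1–4 hold. For almost every sample path, every run of Algorithm 1 with bounded iterates has the following properties.*

1. *The set $K$ is infinite, so $\{x_k\}_{k\in K}$ has an accumulation point. Moreover, $N_k\to\infty$.*
2. *Every accumulation point $x^*$ of $\{x_k\}_{k\in K}$ satisfies $\nabla\theta(x^*)=0$.*
3. *If LICQ holds at such a point $x^*$, then $x^*$ is a KKT point of (1).*

*Proof* Fix a regular path and a run with bounded iterates. By Lemma 2, $K$ is infinite. For $k\in K$ put $\varepsilon_k=0$ if (6) holds and $\varepsilon_k=1/\mu_k$ otherwise. By Step 6, the nonzero $\varepsilon_k$ are successive terms of a geometric sequence with ratio $1/\rho$. Hence $\varepsilon_k\to0$ along $K$. For every $k\in K$,

$$\lambda_{min}\|g_k\|^2\le\varepsilon_k^2,\qquad\nabla\theta_{N_k}(x_k)=\varepsilon_k\big(g_k-\nabla f(x_k)\big). \tag{10}$$

Indeed, under (6) both sides of both relations vanish. Otherwise the first relation follows from (4) and (7), and the second from (3).

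Suppose that the limit $\bar N$ in Lemma 1 is finite. Choose $k\in K$ so large that $N_{k+1}=N_k=\bar N$ and $\varepsilon_k^2<e_{\bar N}$. Either (6) holds, or (7) gives $dm_k\le\varepsilon_k^2<e(x_k;N_k)$. By (a), $N_{k+1}>N_k$, a contradiction. Thus $N_k\to\infty$.

Now let $x_k\to x^*$ along a subsequence of $K$. By (9) and (10), $g_k\to0$ along it and $\nabla\theta(x^*)=0$.

Finally, suppose that $A=\nabla h(x^*)$ has rank $m$. Then $0=\nabla\theta(x^*)=2A^Th(x^*)$ gives $h(x^*)=0$. With $A_k=\nabla h_{N_k}(x_k)$ and $\lambda_k=2\mu_kh_{N_k}(x_k)$, equation (3) reads

$$g_k=\nabla f(x_k)+A_k^T\lambda_k. \tag{11}$$

Along the subsequence $A_k\to A$ by (9), and $AA^T$ is invertible. So for large $k$ we have $\lambda_k=(A_kA_k^T)^{-1}A_k(g_k-\nabla f(x_k))$, and this converges to some $\lambda^*$. The limit of (11) is $\nabla f(x^*)+A^T\lambda^*=0$. □

*Remark 1* The points called $z_t$ in [7] are the iterates at which (7) holds, so Theorem 1 covers all their accumulation points. If (6) occurs only finitely often in a run covered by Theorem 1, then (7) occurs infinitely often and $\mu_k\to\infty$. This recovers [7, Theorem 2]. The auxiliary result [7, Theorem 1] gives $N_k\to\infty$ even without Assumption 4 and bounded iterates. The main theorem does not need that generality, and we have not reproved it.

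*Remark 2* The proof does not use the lower bound on $f$, and from Assumption 3 it uses only $\gamma(N)>0$. It also covers the variant in [7, Remark 2], where $H(\cdot,\xi)$ is $C^1$ only for almost every $\xi$. It suffices to discard the null set of paths on which some $H(\cdot,\xi_i)$ is not $C^1$.

## 4 Conclusions

We have proved the main theorem of [7], for the same algorithm and under the same hypotheses, from two short lemmas and the uniform law of large numbers. The original proof relies on that law as well. The table shows what replaces its other parts.

| In [7] | Here |
|---|---|
| Induction over the branches of both algorithms to show $N_k\ge N_k^{min}-1$ | Not needed. At the level $\liminf N_k$, every late return is a decrease, so (b) suffices. |
| A first descent argument to exclude a constant sample size, split by whether $\mu_k$ is bounded | A direct consequence of $K$ being infinite. |
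| A second descent argument to show $\mu_k\to\infty$, split by whether the steps stay away from zero, using error estimates in one case and the mean value theorem in the other | One limit at a lowest accumulation point (Lemma 2). |
| Two final arguments, according to whether (6) occurs infinitely often | One argument, through (10). |

Step 1 of Algorithm 2 enters the proof only through properties (a) and (b). Theorem 1 therefore remains valid, under the same hypotheses, for any other choice of $N_{k+1}$ in that step with these two properties.
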